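# Global error bounds of the extended vertical linear complementarity problem by signed aggregation, with applications to Dashnic–Zusmanovich and Dashnic–Zusmanovich-B matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a global error bound for the extended vertical linear complementarity problem in terms of small aggregated matrices that retain the signs of the entries. It holds in every norm whenever their determinants have one strict sign. The hypothesis and the constant are both best possible among bounds that remain valid when Laplacian couplings are added inside the classes of a given partition. For the partition associated with Dashnic–Zusmanovich (DZ) matrices, the infinity-norm bound is computable in polynomial time. With weights found by linear programming, it is never worse than the comparison-matrix estimates for H-type blocks or the estimates with the factor $n-1$ for B-type blocks. It can be better than both by an arbitrarily large factor. We also show that the DZ and DZ-B bounds of Zhao and Sun (J. Inequal. Appl. 2022:117) fail as stated, and we replace them by formulas that are sharp for all admissible row data ($n\ge3$ in the DZ-B case).

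**MSC:** 15A45; 15A60; 65G50; 90C33

**Keywords:** Extended vertical linear complementarity problem; Error bound; Aggregation; Dashnic–Zusmanovich matrices; Dashnic–Zusmanovich-B matrices

## 1 Introduction

Let $M=(M_0,\dots,M_k)$ and $q=(q_0,\dots,q_k)$, where $M_l\in R^{n\times n}$, $q_l\in R^n$, $k\ge1$ and $n\ge2$. The extended vertical linear complementarity problem EVLCP$(M,q)$ asks for a zero of
$$r(x)=\min(M_0x+q_0,\dots,M_kx+q_k),$$
the minimum being componentwise. The linear complementarity problem is the case $k=1$, $M_0=I$, $q_0=0$.

Gowda and Sznajder [1] proved that a unique solution $x^*$ exists for every $q$ exactly when $M$ has the row W-property. Under this property Zhang, Chen and Xiu [2], extending [3], obtained
$$\|x-x^*\|\le\alpha(M)\|r(x)\|.$$
Wu and Wang [4] gave a formulation without row rearrangements. Since $\alpha(M)$ is a maximum over exponentially many matrices, explicit estimates have been sought for special blocks. These include strictly diagonally dominant (SDD) matrices [2], B-type matrices [5], DZ and DZ-B matrices (Zhao and Sun [6]), and later CKV-type matrices and CKV-type B-matrices [7].

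The explicit estimates known to us follow one of two routes. The first replaces $M$ by the block matrix $\langle M\rangle$ of comparison matrices, and so cannot go below $\alpha_\infty(\langle M\rangle)$. The second, which comes from [8], removes a nonnegative rank-one term from each block at the price of a factor $n-1$. It cannot go below $(n-1)\alpha_\infty(B)$, where $B$ consists of the remaining Z-matrices.

We take a different route and obtain the following results.

* Theorem 2, the main result, bounds $\alpha(M)$ by a quantity $\Theta$ formed from signed aggregated matrices. It assumes only that their determinants have one strict sign. It also identifies $\Theta$ as the exact supremum of $\alpha(M+L)$ over all Laplacians $L$ acting inside the classes of the partition used.
* For the DZ partition and unit weights, the hypothesis can be tested and $\Theta_\infty$ computed in $O(k^3n^3\log n)$ operations.
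* With suitable weights, $\Theta_\infty$ is at most the limit of the first route when the row representatives of $M$ are nonsingular H-matrices with positive diagonals. It is at most the limit of the second when those of $B$ are nonsingular M-matrices (Theorems 3 and 4). Example 4 shows an unbounded gain over both limits, and problems to which neither route applies.
* Theorems 6 and 7 of [6] fail as stated (Example 1). Theorems 3 and 4 give closed-form replacements without the sign restriction of [6]. They are sharp for every admissible choice of row data, with $n\ge3$ in the DZ-B case.

The closest earlier idea is Kolotilina's bound for PM- and PH-matrices [9]. It aggregates an M-matrix or a comparison matrix using one row from each class. To retain signs we use two rows from each class, at which a vector is largest and smallest. Such a comparison of two rows is familiar from Dobrushin's ergodicity coefficient [10], and sign-sensitive row conditions for nonsingularity were studied by Hoffman [11].

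Section 2 collects preliminaries, and Sect. 3 proves the general bound. Sections 4 and 5 treat DZ and DZ-B matrices. Section 6 concludes.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$, let $e$ be the vector of ones, and let $e_j$ be the unit vectors. For $A=(a_{jh})$ put $r_j(A)=\sum_{h\ne j}|a_{jh}|$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{jj}|$ and off-diagonal entries $-|a_{jh}|$. A Z-matrix has nonpositive off-diagonal entries. Matrix norms are induced norms, and a subscript $\infty$ refers to the infinity norm.

A *row representative* of $M$ is a matrix whose $j$th row, for each $j$, is the $j$th row of some block. Let $\mathcal V(M)$ be the set of representatives and $\mathcal C(M)$ its convex hull.

**Theorem 1** ([4, Lemma 3.4 and Theorem 3.1]) *$M$ has the row W-property if and only if all matrices in $\mathcal C(M)$ are nonsingular. In that case, for all $q$ and $x$,*
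$$\|x-x^*\|\le\alpha(M)\|r(x)\|,\qquad \alpha(M)=\max_{A\in\mathcal C(M)}\|A^{-1}\|.$$

Vertex principles like the following one appear in [12, 13].

**Lemma 1** *If $M$ has the row W-property, then $\alpha(M)=\max_{A\in\mathcal V(M)}\|A^{-1}\|$.*

*Proof* The determinant and the adjugate are affine in each row. Hence, for $A\in\mathcal C(M)$, the pair $(\det A,\operatorname{adj}A)$ is a convex combination of the corresponding pairs of representatives. All these determinants have the same sign, so $A^{-1}$ is a convex combination of inverses of representatives. □

The constant in [2, 6] is a maximum over a set lying between $\mathcal V(M)$ and $\mathcal C(M)$. It therefore equals $\alpha(M)$.

We use two standard facts [14, 15], in which $v>0$.

* **(F1)** If $Z$ is a Z-matrix and $Zv\ge e$, then $Z$ is a nonsingular M-matrix, so $Z^{-1}\ge0$. Thus $Zx\le\varepsilon e$ with $\varepsilon\ge0$ implies $x\le\varepsilon v$.
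* **(F2)** If $\langle A\rangle v\ge e$, then $A$ is nonsingular and $\|A^{-1}\|_\infty\le\|v\|_\infty$.

The next lemma is the policy improvement argument of dynamic programming; see [16].

**Lemma 2** *Suppose that every representative of $Z=(Z_0,\dots,Z_k)$ is a nonsingular M-matrix. Then the componentwise maximum*
$$v(Z)=\max_{A\in\mathcal V(Z)}A^{-1}e>0$$
*is attained by a single representative. It is the least vector $w$ with $Z_lw\ge e$ for all $l$, and $\alpha_\infty(Z)=\|v(Z)\|_\infty$.*

*Proof* Choose $A\in\mathcal V(Z)$ maximizing $e^TA^{-1}e$, and put $v=A^{-1}e$. Suppose that $(Z_lv)_j<1$. Replacing row $j$ of $A$ by that of $Z_l$ gives a representative $A'$ for which $A'^{-1}e-v=A'^{-1}(e-A'v)$ is nonnegative and nonzero. This contradicts the choice of $A$, so $Z_lv\ge e$ for all $l$.

Any $w$ satisfying these inequalities has $w\ge A'^{-1}e$ for every representative $A'$. This proves both descriptions of $v$. The last assertion follows from (F2) and $A^{-1}e=v$. □

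In particular, $v(Z)$ is found by minimizing $e^Tw$ subject to $Z_lw\ge e$ for all $l$.

**Definition 1** Let the blocks have positive diagonal entries, and fix a pivot $i\in N$. For $0\le p,l\le k$ and $j\ne i$, the *row data* of $M$ are
$$a_p=(M_p)_{ii},\qquad \rho_p=r_i(M_p),\qquad c_{lj}=|(M_l)_{ji}|,\qquad \delta_{lj}=(M_l)_{jj}-r_j(M_l)+c_{lj}.$$
We call $M$ *jointly DZ* with pivot $i$ if
$$\beta_{plj}:=a_p\delta_{lj}-\rho_pc_{lj}>0\qquad\text{for all }p,l,j.\tag{1}$$

For $p=l$, condition (1) says that each block is a DZ matrix. For $p\neq l$ it gives the cross conditions of [6, Proposition 1]. Under (1), and a condition that the blocks agree in sign along the pivot row or column, Theorem 6 of [6] asserts that
$$\alpha_\infty(M)\le\frac{2\max_{l,j}\max\{a_l+c_{lj},\ \delta_{lj}+\rho_l\}}{\min_{l,j}\beta_{llj}}.\tag{2}$$

**Definition 2** Write
$$M_l=B_l+g_le^T,\qquad (g_l)_j=\max\{0,\ (M_l)_{jh}:h\ne j\}.\tag{3}$$
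Then each $B_l$ is a Z-matrix. We call $M$ *jointly DZ-B* if $B=(B_0,\dots,B_k)$ is jointly DZ.

Theorem 7 of [6] asserts, under the same sign condition on $B$, a bound equal to $n-1$ times the right side of (2) evaluated for $B$.

## 3 A global error bound for the EVLCP by signed aggregation

Fix a partition $\mathcal P$ of $N$ into *classes* and a weight vector $u>0$. For $x\in R^n$ we always write $y_j=x_j/u_j$.

**Definition 3** An *aggregation* is obtained by keeping each class as one *cell* or cutting it into two nonempty cells, and then marking one index in each cell. Let $J$ be the set of marks and $C_j$ the cell of $j\in J$. Let $Q$ have the columns $\sum_{h\in C_j}u_he_h$, and let $E$ have the rows $e_j^T$, for $j\in J$. The *aggregated matrices* of $M$ are
$$T=EAQ,\qquad T_{jj'}=\sum_{h\in C_{j'}}a_{jh}u_h,$$
for all aggregations and all $A\in\mathcal V(M)$. Our hypothesis is:

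**(S)** *The determinants of all aggregated matrices are nonzero and have the same sign.*

Under (S), taking the maximum over all aggregations and representatives, we define
$$\Theta=\Theta(M;\mathcal P,u)=\max\|QT^{-1}E\|.$$

Let $\mathcal L=\mathcal L(\mathcal P,u)$ be the convex cone of Z-matrices $L=(\ell_{jh})$ such that $Lu=0$ and $\ell_{jh}=0$ whenever $j$ and $h$ lie in different classes. Such matrices act as Laplacians:
$$(Lx)_j=\sum_{h\ne j}|\ell_{jh}|u_h\,(y_j-y_h).\tag{4}$$
We write $M+L=(M_0+L,\dots,M_k+L)$.

The partition associated with DZ matrices is $\mathcal P_i=\{\{i\},N\setminus\{i\}\}$. Adding $L\in\mathcal L(\mathcal P_i,e)$ leaves $a_p,\rho_p,c_{lj}$ unchanged and does not decrease $\delta_{lj}$. These perturbations therefore never weaken the DZ condition.

**Proposition 1** *Fix an aggregation and a matrix $A$, and put $T=EAQ$. Give each unmarked index $h$ a parent $\pi(h)$ in its cell, in such a way that following parents always leads to the mark. Define $F$ by*
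$$(Fx)_j=(Ax)_j\quad(j\in J),\qquad (Fx)_h=y_h-y_{\pi(h)}\quad(h\notin J).$$
*Then $\det T=u_1\cdots u_n\det F$. Moreover, $Fx=E^Tw$ if and only if $x=Qz$ for some $z$ with $Tz=w$.*

*Proof* Use the coordinates $z_j=y_j$ for $j\in J$ and $z_h=y_h-y_{\pi(h)}$ for $h\notin J$. If parents are listed before their children, the map $y\mapsto z$ is unit triangular. In the new coordinates, row $h\notin J$ of $F$ is $e_h^T$, and the principal submatrix on $J$ is $T$. This gives the determinant formula.

The equations outside $J$ say that $y$ is constant on cells, that is, $x$ lies in the range of $Q$. The second assertion follows. □

The next proposition is the key step. It shows that two cells per class suffice, however large the classes are.

**Proposition 2** *Assume (S). Let $A\in\mathcal C(M)$, $L\in\mathcal L$, $x\in R^n$ and $f=(A+L)x$. Then $x$ is a convex combination of the vectors $QT^{-1}Ef$ associated with the aggregated matrices of $M$.*

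*Proof* We first construct a new square system satisfied by $x$. For a class $\{j\}$, row $j$ of $L$ vanishes, and we keep the equation $(Ax)_j=f_j$.

In a larger class choose distinct indices $\mu$ and $\nu$ at which $y$ is respectively largest and smallest on that class. By (4), there are $R_\mu,R_\nu\ge0$ with
$$(Ax)_\mu+R_\mu(y_\mu-y_\nu)=f_\mu,\qquad (Ax)_\nu+R_\nu(y_\nu-y_\mu)=f_\nu .$$
For every other index $h$ of the class there is $\xi_h\in[0,1]$ with
$$\xi_h(y_h-y_\mu)+(1-\xi_h)(y_h-y_\nu)=0.$$

Write these $n$ equations as $Xx=b$. Row $j$ of the augmented matrix $(X\,|\,b)$ is a nonnegative combination of rows of two kinds:
$$\text{data rows }\big((M_l)_{j\cdot}\,\big|\,f_j\big),\qquad\text{ties }\big(e_j^T/u_j-e_h^T/u_h\,\big|\,0\big).$$
The number $\det X$ and the components of $\operatorname{adj}(X)b$ are, up to sign, maximal minors of $(X\,|\,b)$. They are therefore linear in each row. Expanding all rows gives
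$$\det X=\sum\omega_F\det F,\qquad \operatorname{adj}(X)b=\sum\omega_F\operatorname{adj}(F)b_F,\qquad\omega_F\ge0,\tag{5}$$
where every row of $(F\,|\,b_F)$ is a single data row or a single tie.

If a term ties $\mu$ to $\nu$ and also $\nu$ to $\mu$, then two rows of $(F\,|\,b_F)$ are opposite. Such a term vanishes in both sums, and we discard it.

In any other term, mark the indices that carry data rows and read the ties as a parent map. Each class has one or two marks, and following parents leads to a mark. Thus $F$ has the form in Proposition 1, for some aggregation and some representative of $M$, and $b_F=E^TEf$. By (S), the numbers $\det F$ have one strict sign, and
$$\operatorname{adj}(F)b_F=(\det F)\,QT^{-1}Ef.$$

At least one such term has $\omega_F>0$. Indeed, choose data rows with positive coefficients at all singletons and all indices $\mu,\nu$, and ties with positive coefficients elsewhere. Hence $\det X\ne0$. Dividing the second identity in (5) by the first proves the claim. □

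**Theorem 2** *For any real block matrix $M$, partition $\mathcal P$, weight $u>0$ and norm, the following are equivalent:*

(a) *Condition (S) holds.*

(b) *$M+L$ has the row W-property for every $L\in\mathcal L$, and $\sup_{L\in\mathcal L}\alpha(M+L)<\infty$.*

*When they hold,*
$$\alpha(M)\le\sup_{L\in\mathcal L}\alpha(M+L)=\Theta(M;\mathcal P,u).\tag{6}$$
*In particular, $\|x-x^*\|\le\Theta\|r(x)\|$ for all $q$ and $x$.*

*Proof* Assume (a). Proposition 2 gives $\|x\|\le\Theta\|(A+L)x\|$ for all $A\in\mathcal C(M)$, $L\in\mathcal L$ and $x$. Since $\mathcal C(M+L)=\mathcal C(M)+L$, Theorem 1 yields (b), with supremum at most $\Theta$.

Assume (b), and fix an aggregated matrix $T=EAQ$. Let $\pi(h)$ be the mark of the cell containing $h$, and let $F$ be as in Proposition 1. Define $L\in\mathcal L$ by $(Lx)_h=y_h-y_{\pi(h)}$ for $h\notin J$, with zero rows on $J$. For $\theta>0$, let $D_\theta$ be diagonal, with entries $1$ on $J$ and $1/\theta$ elsewhere. Then
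$$D_\theta(A+\theta L)\to F\quad(\theta\to\infty),\qquad D_\theta E^T=E^T .$$

For any $w$, the vectors $(A+\theta L)^{-1}E^Tw$ are bounded by (b), and any limit point solves $Fx=E^Tw$. By Proposition 1, $T$ is surjective. So $T$ and $F$ are nonsingular.

The convex set $\mathcal C(M)+\mathcal L$ contains only nonsingular matrices, so the determinant has a fixed sign on it. Passing to the limit shows that $\det F$, and hence $\det T$, has this sign. This proves (a).

Finally,
$$(A+\theta L)^{-1}=[D_\theta(A+\theta L)]^{-1}D_\theta\ \longrightarrow\ F^{-1}E^TE=QT^{-1}E .$$
Thus the supremum in (6) is at least $\Theta$. □

Refining $\mathcal P$ shrinks $\mathcal L$. By Theorem 2, this preserves (S) and does not increase $\Theta$. The partition into singletons gives $\Theta=\alpha(M)$. Rescaling $u$ by a positive constant on each class changes neither $\mathcal L$, nor (S), nor $\Theta$.

The bound is also exact for problems with enough symmetry.

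**Corollary 1** *Let $u=e$ and assume (S). Suppose that $PM_lP^T$ is a block of $M$ for every $l$ and every permutation matrix $P$ that maps each class to itself. Then $\alpha_\infty(M)=\Theta_\infty$.*

*Proof* Let $T=EAQ$. For each unmarked $h\in C_j$, replace row $h$ of $A$ by row $j$ with its entries in positions $j$ and $h$ interchanged. The result $A'$ is a representative, and $A'Q=QT$. Hence $QT^{-1}E=A'^{-1}QE$. Since $\|QE\|_\infty=1$, we get $\Theta_\infty\le\alpha_\infty(M)$. □

There are exponentially many aggregations, but for $\mathcal P_i$ they need not be enumerated. The sorting step below is standard in hyperbolic 0–1 programming [17].

**Proposition 3** *For $\mathcal P=\mathcal P_i$ and $u=e$, condition (S) can be tested and $\Theta_\infty$ computed with $O(k^3n^3\log n)$ arithmetic operations and comparisons. For any given $u>0$, $O(k^3n^4\log n)$ suffice.*

*Proof* There are $O(k^2n)$ aggregated matrices of order two, and we treat them directly. All others have order three. Fix their marks $i,\mu,\nu$ and the blocks supplying these three rows. There are $O(k^3n^2)$ choices.

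Encode the cut by $\xi\in\{0,1\}^{N\setminus\{i,\mu,\nu\}}$, where $\xi_h=1$ means $h\in C_\mu$. The column of $T$ belonging to $C_\mu$ is affine in $\xi$. The column belonging to $\{i\}$ and the sum of the other two columns are constant. Therefore $\det T$ and all cofactors of $T$ are affine in $\xi$. The extreme values of $\det T$ are found in $O(n)$ steps, which tests (S).

For $u=e$ we have $\|QT^{-1}E\|_\infty=\|T^{-1}\|_\infty$. This is the largest of the 24 numbers $(\operatorname{adj}(T)\sigma)_m/\det T$, where $\sigma\in\{\pm1\}^3$ and $m\le 3$. Under (S), each can be written as
$$\frac{\phi_0+\phi^T\xi}{\psi_0+\psi^T\xi}$$
with a positive denominator. If $\lambda$ is its maximum over $\xi$, then $\phi_0-\lambda\psi_0+(\phi-\lambda\psi)^T\xi$ has maximum zero. So the ratio is maximized by the indicator of $\{h:\phi_h>\lambda\psi_h\}$.

As $\lambda$ runs through $R$, each index changes its membership in this set at most once. Sorting the breakpoints and updating the two sums examines all candidates in $O(n\log n)$ steps.

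For general $u$, row $h$ of $QT^{-1}$ is $u_h$ times the row of $T^{-1}$ belonging to the cell of $h$. We repeat the computation for each $h$, with its cell prescribed. □

## 4 Global error bounds for the EVLCP of Dashnic–Zusmanovich matrices

**Proposition 4** *Let the blocks have positive diagonal entries, and let $v>0$ satisfy $\langle M_l\rangle v\ge e$ for all $l$. Then, for every partition $\mathcal P$, (S) holds with weight $v$ and $\Theta_\infty(M;\mathcal P,v)\le\|v\|_\infty$.*

*Proof* Write $A\in\mathcal C(M)$ as $\sum_lD_lM_l$, where the $D_l$ are nonnegative diagonal matrices with sum $I$. For $L\in\mathcal L(\mathcal P,v)$, positivity of the diagonals and the triangle inequality give
$$\langle A+L\rangle\ge\sum_lD_l\langle M_l\rangle+L .$$
Hence $\langle A+L\rangle v\ge e$. Apply (F2) and Theorem 2. □

For row data satisfying (1), put
$$s=\max_{p,l,j}\frac{\delta_{lj}+\rho_p}{\beta_{plj}},\qquad t=\max_{p,l,j}\frac{a_p+c_{lj}}{\beta_{plj}}.\tag{7}$$

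**Theorem 3** *Let the blocks of $M$ have positive diagonal entries.*

(a) *Suppose that every representative of $M$ is a nonsingular H-matrix, and let $v=v(\langle M\rangle)$. For every partition $\mathcal P$, (S) holds with weight $v$, and*
$$\alpha_\infty(M)\le\Theta_\infty(M;\mathcal P,v)\le\alpha_\infty(\langle M\rangle).$$

(b) *If $M$ is jointly DZ with pivot $i$, then (S) holds for $(\mathcal P_i,e)$, and*
$$\alpha_\infty(M)\le\Theta_\infty(M;\mathcal P_i,e)\le\max\{s,t\}.\tag{8}$$
*Some block matrix with the same row data as $M$ has $\alpha_\infty=\max\{s,t\}$.*

*Proof* Part (a) follows from Lemma 2 and Proposition 4.

For (b), apply Lemma 2 to the family of matrices
$$\begin{pmatrix}a_p&-\rho_p\\-c_{lj}&\delta_{lj}\end{pmatrix}.$$
Each representative of this family is again a member of it, and is a nonsingular M-matrix by (1). The vector supplied by the lemma is $(s,t)^T$. Thus
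$$a_ps-\rho_pt\ge1,\qquad\delta_{lj}t-c_{lj}s\ge1\qquad\text{for all }p,l,j,\tag{9}$$
with equality in both for some triple $(p^*,l^*,j^*)$.

Let $v_i=s$ and $v_j=t$ for $j\ne i$. Then (9) says that $\langle M_l\rangle v\ge e$. As $v$ is constant on the classes of $\mathcal P_i$, Proposition 4 gives (8).

For sharpness, define blocks $\widehat M_l$ by
$$(\widehat M_lx)_i=a_lx_i-\rho_lx_{j^*},\qquad(\widehat M_lx)_j=\delta_{lj}x_j-c_{lj}x_i\quad(j\ne i).\tag{10}$$
They have the prescribed row data. Take a representative $A$ whose row $i$ comes from block $p^*$ and whose row $j^*$ comes from block $l^*$. The solution of $Ax=e$ then has $x_i=s$ and $x_{j^*}=t$. □

By (a), $\Theta_\infty$ is at most every bound that is also valid for $\langle M\rangle$. For blocks with positive diagonals, this includes the SDD bound and the spectral radius bound of [2].

The outer inequality in (8) can also be obtained from Lemma 1 and the two-class case of [9]. If the denominator of (2) is replaced by $\min_{p,l,j}\beta_{plj}$, the resulting expression is at least $\max\{s,t\}$, and hence valid. Without this change it is not.

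**Example 1** For $0<\varepsilon<1/4$, let
$$M_0=\begin{pmatrix}1&-(1-\varepsilon)\\0&1\end{pmatrix},\qquad M_1=M_0^T .$$
Both blocks are SDD Z-matrices, so all hypotheses of [6, Theorems 6 and 7] hold, with $B=M$. Both theorems give the value $4-2\varepsilon$, whether one pivot is fixed or the extrema are taken over both.

The representative formed from the first row of $M_0$ and the second row of $M_1$ maps $e$ to $\varepsilon e$. Hence $\alpha_\infty(M)\ge1/\varepsilon>4$, and both theorems fail. Formula (7) gives $s=t=1/\varepsilon$, which is the exact value.

**Example 2** Consider Examples 1 and 2 of [6], with pivot $i=1$. In both, the maxima in (7) use $(a_p,\rho_p)=(2,1)$.

| Data | Maximizing $(\delta_{lj},c_{lj})$ | $\max\{s,t\}$ | Value reported in [6] |
|---|---|---|---|
| [6, Example 1] | $(1.76,\ 1.7)$ | $185/91\approx2.033$ | $10.2509$ |
| [6, Example 2] | $(0.9,\ 1)$ | $3.75$ | $16.3429$ |

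One may ask for an efficient bound that is always close to $\alpha_\infty(M)$ itself. This is impossible unless P = NP, already for SDD blocks with positive diagonals, which are jointly DZ for every pivot. The reduction below is in the spirit of [18]. Hardness of exact computation for a related constant is proved in [13].

**Proposition 5** *Unless P = NP, no polynomial-time algorithm returns a number in $[\alpha_\infty(M),2^n\alpha_\infty(M)]$ for every triple $M$ of rational SDD matrices with unit diagonals.*

*Proof* Take a 3-CNF formula with $m\ge2$ clauses. Use one coordinate $x_0$, a coordinate $x_w$ for each variable, and a coordinate $x_c$ for each clause. Let $n$ be their total number, and put $\varepsilon=2^{-n}/(3m)$ and $\lambda=1-\varepsilon$. Define the rows as follows.

* Row $0$ of every block is $x_0-\frac\lambda m\sum_cx_c$.
* Row $w$ is $x_w-\lambda x_0$ in $M_0$, and $x_w+\lambda x_0$ in $M_1$ and $M_2$.
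* Row $c$ of $M_l$ is $x_c-\lambda x_w$ or $x_c+\lambda x_w$, according as the $(l+1)$th literal of $c$ is $w$ or its negation.

A representative $A$ chooses a truth assignment and one literal in each clause. If all chosen literals are true, put $x_0=x_c=1$ and $x_w=\pm1$ according to the assignment. Then $\|Ax\|_\infty=\varepsilon$. So satisfiability implies $\alpha_\infty(M)\ge3m2^n$.

If the formula is unsatisfiable, then for every $A$ the mean $\eta$ of the $\pm1$ values of the chosen literals is at most $1-2/m$. Let $\|Ax\|_\infty\le1$. Eliminating $x_w$ and $x_c$ gives $(1-\lambda^3\eta)|x_0|\le3$. Hence $|x_0|\le3m/2$ and $\|x\|_\infty\le3m/2+2<3m$. By Lemma 1, $\alpha_\infty(M)<3m$. The proposed algorithm would thus decide satisfiability. □

## 5 Global error bounds for the EVLCP of Dashnic–Zusmanovich-B matrices

In this section $B$ is defined by (3).

**Proposition 6** *Let $v>0$ satisfy $B_lv\ge e$ for all $l$. Let $A\in\mathcal C(M)$, $L\in\mathcal L(\mathcal P,v)$, $e^Tx\ge0$ and $\varepsilon=\|(A+L)x\|_\infty$. Then*
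$$-\varepsilon\sum_{h\ne j}v_h\le x_j\le\varepsilon v_j\qquad(j\in N).$$

*Proof* We have $A+L=Z+ge^T$, where $g\ge0$ and $Z\in\mathcal C(B)+L$. Here $Z$ is a Z-matrix with $Zv\ge e$. Since $e^Tx\ge0$,
$$Zx\le\varepsilon e.\tag{11}$$
The upper estimate follows from (F1). The lower one then follows from $x_j\ge-\sum_{h\ne j}x_h$. □

**Theorem 4** (a) *Suppose that every representative of $B$ is a nonsingular M-matrix, and let $v=v(B)$. For every partition $\mathcal P$, (S) holds for $M$ with weight $v$, and*
$$\alpha_\infty(M)\le\Theta_\infty(M;\mathcal P,v)\le e^Tv-\min_jv_j\le(n-1)\alpha_\infty(B).$$

(b) *Let $n\ge3$ and let $M$ be jointly DZ-B with pivot $i$. Using the row data of $B$, define $s,t$ by (7) and put*
$$\tau=\max_{l,j}\frac{n-1}{\delta_{lj}+(n-1)c_{lj}} .$$
*Then (S) holds for $(\mathcal P_i,e)$, and*
$$\alpha_\infty(M)\le\Theta_\infty(M;\mathcal P_i,e)\le\max\{s+(n-2)t,\ \tau\}.\tag{12}$$
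*The right side is the supremum of $\alpha_\infty$ over all jointly DZ-B block matrices whose part $B$ has these row data.*

*Proof* After replacing $x$ by $-x$ if necessary, Proposition 6 applies to every $x$. Together with Lemma 2 and Theorem 2, it proves (a).

For (b), take $v_i=s$ and $v_j=t$ for $j\ne i$. By (9), $B_lv\ge e$. In the notation of Proposition 6, with $\mathcal P=\mathcal P_i$, we get $x_i\le\varepsilon s$ and
$$|x_j|\le\varepsilon\big(s+(n-2)t\big)\qquad(j\ne i).$$

It remains to treat $x_i<0$. Choose $j\ne i$ with $x_j$ largest. Since $e^Tx\ge0$, we have $x_j\ge|x_i|/(n-1)$. Row $j$ of $Z$ has the entry $-c$ in column $i$, and its other entries sum to $\delta$, where $(\delta,c)$ is a convex combination of the pairs $(\delta_{lj},c_{lj})$. By (11),
$$\varepsilon\ge(Zx)_j\ge\delta x_j+c|x_i|\ge\Big(\frac{\delta}{n-1}+c\Big)|x_i|\ge\frac{|x_i|}{\tau}.$$
Theorem 2 now gives (S) and (12).

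For sharpness, start from the blocks (10) built from the row data of $B$. We modify all blocks in one of two ways, with a parameter $\theta\to\infty$. In both constructions the row that receives $\theta e^T$ has a zero off-diagonal entry beforehand, because $n\ge3$. Hence (3) removes exactly this term, and the row data of $B$ are preserved.

*First construction.* Choose $h\notin\{i,j^*\}$. Add $\theta e^T$ to row $h$, and add $\theta(e_j-e_{j^*})^T$ to each row $j\notin\{i,j^*,h\}$. Solve $Ax=e$ for the representative chosen after (10). Rows $i$ and $j^*$ give $x_i=s$ and $x_{j^*}=t$. The rows $j\notin\{i,j^*,h\}$ give $x_j\to t$. Row $h$ then gives $x_h\to-(s+(n-2)t)$.

*Second construction.* Let $(l^\circ,j^\circ)$ attain $\tau$. Add $\theta e^T$ to row $i$, and add $\theta(e_j-e_{j^\circ})^T$ to each row $j\notin\{i,j^\circ\}$. Let $A$ be block $l^\circ$. After the modified rows are divided by $\theta$, the system $Ax=e$ tends to
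$$e^Tx=0,\qquad x_j=x_{j^\circ}\ \ (j\ne i),\qquad\delta_{l^\circ j^\circ}x_{j^\circ}-c_{l^\circ j^\circ}x_i=1 .$$
This system has a unique solution, in which $x_i=-\tau$.

Both terms on the right of (12) are therefore approached. □

Since $t\ge1/\delta_{lj}$ by (9), we have $\tau\le(n-1)t$. So (12) never exceeds $(n-1)\max\{s,t\}$, and hence never exceeds the bound of [6, Theorem 7] with the corrected denominator.

**Example 3** Take the matrices $B_l^+$ printed in Examples 3 and 4 of [6]. They correspond to $(M_1)_{23}=-0.9$, which is printed there as $0.9$. With $i=1$, both examples give $s=52/35$, $t=11/7$ and $\tau=2$. Thus (12) yields
$$\alpha_\infty(M)\le107/35\approx3.057,$$
against the reported value $14.6667$.

The closed forms (8) and (12) discard information that $\Theta$ retains. The last example shows how much this can matter.

**Example 4** Let $n\ge3$, $\gamma>1$ and
$$M_l=\gamma I+ee^T+P_l\qquad(l=0,\dots,k),$$
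where each $P_l$ is any 0–1 matrix with zero diagonal and exactly one 1 in every row. Take $u=e$ and any partition.

Let $A\in\mathcal C(M)$, $L\in\mathcal L$ and $\varepsilon=\|(A+L)x\|_\infty$. The rows at which $x$ is largest and smallest give
$$\gamma x_{\max}+e^Tx+x_{\min}\le\varepsilon,\qquad\gamma x_{\min}+e^Tx+x_{\max}\ge-\varepsilon .$$
If $x\ge0$ or $x\le0$, then $\|x\|_\infty\le\varepsilon/\gamma$. Otherwise, subtraction gives $\|x\|_\infty\le x_{\max}-x_{\min}\le2\varepsilon/(\gamma-1)$. By Theorem 2, (S) holds and
$$\Theta_\infty\le\frac2{\gamma-1}.$$

On the other hand, $B_l=M_l-2ee^T$ and $\langle M_l\rangle e=B_le=(\gamma+1-n)e$.

If $\gamma=n-1+\eta$ with $\eta>0$, then $M$ is both jointly DZ and jointly DZ-B, and
$$\alpha_\infty(\langle M\rangle)=\alpha_\infty(B)=\frac1\eta,\qquad\Theta_\infty<\frac2{n-2}.$$
As $\eta\to0$, every estimate obtained by either earlier route tends to infinity, while $\Theta_\infty$ stays bounded.

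If $1<\gamma\le n-1$, then no $M_l$ is a nonsingular H-matrix and no $B_l$ is a nonsingular M-matrix. Neither route applies, but Theorem 2 does.

## 6 Conclusions

Under the determinant condition (S), signed aggregation gives a global error bound for the EVLCP, and this bound is the exact worst case under Laplacian couplings inside the classes. For the DZ partition and the infinity norm it is computable in polynomial time. With weights found by linear programming, it matches or improves the comparison-matrix and B-type estimates under the hypotheses of Theorems 3(a) and 4(a), sometimes by an unbounded factor. It also yields sharp replacements for the two bounds of [6].

Proposition 5 rules out an efficient approximation of $\alpha_\infty(M)$ for all jointly DZ blocks unless P = NP. It remains to find good ways of choosing the partition and the weights for a given problem.
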